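# A Short Proof of the Convergence Theorem for Datalog over (Pre-) Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo Khamis, Ngo, Pichler, Suciu and Wang studied datalog over commutative, partially ordered pre-semirings with strict multiplication. They proved that every program converges exactly when the core semiring is stable, and bounded the number of steps when the core is $p$-stable. We give a short, self-contained proof of their entire theorem, including the case where the elements have no common stability index. The proof consists mainly of one lemma on univariate polynomials and one induction on the number of variables. It uses no grammars, no parse trees, and no form of Parikh's theorem. For a $p$-stable core and $N$ ground output atoms it gives the bound $\sum_{i=1}^N(p+1)^i$, which implies all three bounds in the original theorem. We do not recover the $O((p+1)N)$ bound recently obtained by combinatorial methods.

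## 1 Introduction

A datalog program is evaluated by applying its rules until nothing changes. Over the Booleans this process stops, because there are only finitely many facts to derive. Recursive queries with aggregation, such as shortest paths, attach a semiring value to each fact [7], and a value may keep changing forever. Termination then depends on the algebra of the values.

Abo Khamis et al. [1] introduced the language $\mathsf{datalog}^\circ$ for such queries, with values in a *partially ordered pre-semiring*, or POPS. Their main theorem says that the simplest recursion, $x=1+ux$, is the only obstacle to termination: if it converges for every $u$, then so does every program.

Their proof has three separate branches.

- When the convergence time of $x=1+ux$ may depend on $u$, they expand the iterates as sums over parse trees and apply Parikh's theorem [11].
- When that time is uniformly bounded, they treat one variable by counting parse trees with a given Parikh image, and then eliminate variables one at a time.
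- The bound for $0$-stable semirings comes from a third argument, which shortens parse trees.

Later proofs [4, 9, 10] give much better bounds in the uniform case, through a finer analysis of walks and trees.

In this paper we show that variable elimination alone proves the whole theorem, provided the one-variable case is stated in the right form. That form has a direct algebraic proof.

### 1.1 Overview of the Results

For an element $u$ of a semiring, write $u^{(p)}:=1+u+\cdots+u^p$, and call $u$ *$p$-stable* if $u^{(p)}=u^{(p+1)}$. A semiring is *stable* if each element is $p$-stable for some $p$ of its own. It is *$p$-stable* if the same $p$ works for all elements.

As in [1], every POPS $P$ is commutative and has a least element $\bot$ satisfying $x\cdot\bot=\bot$. Its *core* is the semiring $P+\bot$. We write $\mathsf{ADom}(I)$ for the active domain of the input $I$, and $N$ for the number of ground output (IDB) atoms. Sec. 2 gives the definitions.

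**Theorem 1.1.** *Let $P$ be a commutative POPS with strict multiplication, and let $S$ be its core.*

1. *Every $\mathsf{datalog}^\circ$ program over $P$ converges on every input iff $S$ is stable.*
2. *Every program converges within a number of steps that depends on the input $I$ only through $|\mathsf{ADom}(I)|$ iff $S$ is $p$-stable for some $p$. In that case every program converges within*
$$B_N:=\sum_{i=1}^N(p+1)^i$$
*steps.*
3. *If $S$ is $0$-stable, then every program converges within $N$ steps. In particular, a fixed program is evaluated with polynomially many operations of $P$.*

This is Theorem 1.2 of [1], slightly strengthened. There, $B_N$ is the bound for linear programs, and the bound for general programs is $\sum_{i=1}^N(p+2)^i$.

The proof rests on the following fact about a univariate polynomial $F$ over a stable semiring:

> If the iteration of $F$ begins $0,\ a,\ a+au$, and $u$ is $p$-stable, then it stops within $p+1$ steps.

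Two features of this statement do the work. First, the number $p+1$ holds for every degree. Eliminating variables then gives the recurrence $B_N=(p+1)(B_{N-1}+1)$, so linear programs and the case $p=0$ need no separate treatment.

Second, the hypothesis mentions only two *values* of $F$, and none of its coefficients. Without a uniform $p$, eliminating variables produces a function that we know to agree with a polynomial only on each finite set. Two values of this function determine a suitable $p$. We then choose a polynomial that agrees with it for $p+2$ steps. This observation replaces Parikh's theorem.

### 1.2 Paper organization

Sec. 2 recalls POPS and $\mathsf{datalog}^\circ$. Sec. 3 proves Theorem 1.1 from the definitions. Sec. 4 discusses earlier work and the origin of each ingredient, and Sec. 5 concludes.

## 2 Partially Ordered Pre-semirings and Datalog°

### 2.1 (Pre-)Semirings and the Core

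A *pre-semiring* $(P,+,\cdot,0,1)$ consists of two commutative monoids, $(P,+,0)$ and $(P,\cdot,1)$, such that multiplication distributes over addition. It is a *semiring* if, in addition, $x\cdot0=0$ for all $x$.

A *POPS* is a pre-semiring with a partial order that has a least element $\bot$ and makes both operations monotone. We keep the standing assumption of [1] that multiplication is *strict*, meaning $x\cdot\bot=\bot$ for all $x$. It implies $\bot+\bot=(1+1)\bot=\bot$.

Define $h(x):=x+\bot$. The *core* of $P$ is $S:=h(P)$. For all $x,y\in P$ we have
$$h(h(x))=h(x),\qquad h(x)+y=h(x+y),\qquad h(x)\,y=h(xy).\tag{1}$$
Hence $h$ fixes $S$ pointwise and preserves sums and products. Its image $S$ is therefore a pre-semiring with zero $h(0)=\bot$ and unit $h(1)$, and strictness makes it a semiring. By (1), *a sum or product in $P$ belongs to $S$ as soon as one of its operands does*.

### 2.2 Programs as Polynomial Maps

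A *polynomial* is a finite sum of monomials $c\,x_1^{k_1}\cdots x_N^{k_N}$. The variable $x_j$ *occurs* in it if $k_j>0$ in one of these monomials. A *polynomial map* $f=(f_1,\ldots,f_N)$ is a tuple of $N$ polynomials in $N$ variables. For any map $f$, we write $f^t$ for its $t$-fold composition.

A $\mathsf{datalog}^\circ$ program defines each output (IDB) relation by a rule. The body of a rule is a sum of products of input (EDB) and output atoms, and the ranges of summation may be restricted by Boolean conditions on the input.

The semantics is given by *grounding* [1, Sec. 4.3]. One instantiates the rules over the constants in $\mathsf{ADom}(I)$ and in the program, and replaces each EDB atom by its value. The result is a polynomial map $f:P^N\to P^N$, with one variable for each ground IDB atom. For a fixed program, both $N$ and the size of $f$ are bounded by a polynomial in $|\mathsf{ADom}(I)|$.

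The naïve algorithm computes $f^t(\bot)$ for $t=0,1,\ldots$, starting from the vector with all entries $\bot$. We say that $f$, or the program, *converges within $t$ steps* if $f^t(\bot)=f^{t+1}(\bot)$. The sequence is then constant from step $t$ on. For a polynomial map over a semiring, the iteration starts from the zero of that semiring.

## 3 Characterizing Convergence

We work in a stable semiring $S$ until Sec. 3.3, where we return to POPS.

### 3.1 Order and Absorption in Stable Semirings

Since $u^{(k+1)}=1+u\,u^{(k)}$, a $p$-stable element satisfies $u^{(k)}=u^{(p)}$ for all $k\ge p$.

Write $x\preceq y$ if $x+z=y$ for some $z$. This relation is a preorder with least element $0$, and both operations are monotone for it. We extend it to vectors coordinatewise. By monotonicity, the iterates $f^t(0)$ of a polynomial map increase with $t$ and stay below every fixpoint of $f$.

We say that $y$ *absorbs* $x$ if $y+x=y$. An element that absorbs several terms also absorbs their sum. The next fact is standard [6].

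**Proposition 3.1.** *In a stable semiring, $\preceq$ is antisymmetric. Moreover, if $y$ absorbs $x$, then every $y'\succeq y$ absorbs every $x'\preceq x$.*

*Proof.* We first show that $y+r+s=y$ implies $y+r=y$. Since $1$ is stable, there is a positive integer $n$ with $nr=(n+1)r$. Applying the hypothesis $n$ times gives $y=y+nr+ns$, and adding $r$ does not change the right-hand side.

For antisymmetry, suppose $y'=y+r$ and $y=y'+s$. The implication gives $y'=y$. For the second claim, write $x=x'+s$. The implication gives $y+x'=y$, and this equation persists when any element is added to both sides. ∎

### 3.2 Convergence in Stable Semirings

We state the one-variable lemma, derive the multivariate theorem from it, and then prove the lemma.

**Lemma 3.2.** *Let $F$ be a univariate polynomial over a stable semiring $S$, and let $a:=F(0)$.*

- *(a) There exists $u\in S$ such that $F(a)=a+au$.*
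- *(b) If $u$ is any $p$-stable element such that $F(a)=a+au$, then $F$ converges within $p+1$ steps.*

**Theorem 3.3.** *If $S$ is stable, then every polynomial map $f:S^N\to S^N$ converges. If $S$ is $p$-stable, then $f$ converges within $B_N$ steps.*

*Proof.* We prove both claims by induction on $N$. The case $N=0$ is trivial, with $B_0=0$.

Let $N\ge1$ and fix any coordinate $i$. Write a point of $S^N$ as $(x,y)$, where $x$ is coordinate $i$ and $y\in S^{N-1}$ holds the others. Write $f=(f_i,g)$ accordingly.

*Eliminating $y$.* For each $x\in S$, the map $g_x(y):=g(x,y)$ is a polynomial map in $N-1$ variables. By induction, $g_x^q(0)$ equals a fixpoint $G(x)$ of $g_x$ for all large $q$. Define
$$F(x):=f_i(x,G(x)),\qquad F_q(x):=f_i(x,g_x^q(0)),\qquad a_k:=F^k(0).$$
Each $F_q$ is a polynomial in $x$, since it is a composition of polynomials. On any given finite subset of $S$, it agrees with $F$ for all large $q$.

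*Finding a fixpoint.* Apply Lemma 3.2(a) to some $F_q$ that agrees with $F$ at $a_0$ and $a_1$. We obtain an element $u$ with
$$a_2=a_1+a_1u.$$
Choose $p$ such that $u$ is $p$-stable. Then choose $q$ anew, so that $F_q$ agrees with $F$ at $a_0,\ldots,a_{p+1}$. When $S$ is $p$-stable, we take the given $p$ and $q=B_{N-1}$, for which $F_q=F$ by induction.

Now $F_q^k(0)=a_k$ for $0\le k\le p+2$. In particular, $F_q(0)=a_1$ and $F_q(a_1)=a_1+a_1u$. Lemma 3.2(b), applied to $F_q$, gives $a_{p+2}=a_{p+1}$. Thus $(a_{p+1},G(a_{p+1}))$ is a fixpoint of $f$.

*Reaching it.* Let $(x_t,y_t):=f^t(0)$. This sequence increases and stays below the fixpoint, so $x_t\preceq a_{p+1}$ for all $t$.

Suppose $x_t\succeq c$ for some $c\in S$. Then $x_{t+s}\succeq c$ for all $s\ge0$, and induction on $s$ gives $y_{t+s}\succeq g_c^s(0)$. Therefore
$$x_{t+q+1}=f_i(x_{t+q},y_{t+q})\succeq F_q(c).$$
Start from $x_0=a_0$ and use this with $c=a_0,\ldots,a_p$ in turn. It yields $x_{(p+1)(q+1)}\succeq a_{p+1}$. By antisymmetry, coordinate $i$ is constant from step $(p+1)(q+1)$ on.

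Since $i$ was arbitrary, $f$ converges. When $S$ is $p$-stable, every coordinate is constant from step $(p+1)(B_{N-1}+1)=B_N$ on. ∎

*Proof of Lemma 3.2.* Write $F(x)=a+\sum_{j=1}^nc_jx^j$, and define
$$b_j:=c_ja^{j-1},\qquad w:=\sum_{j=1}^nb_j,\qquad \Phi(z):=1+\sum_{j=1}^nb_jz^j.$$
Then $F(az)=a\Phi(z)$. Taking $z=1$ gives $F(a)=a+aw$, which proves (a). It also follows that $F^t(0)=az_t$, where $z_t:=\Phi^t(0)$. Part (b) follows from three claims.

**Claim 1.** *For all $t\ge0$, we have $z_{t+1}\succeq w^{(t)}$.*

We have $z_1=1$. For $t\ge1$ we have $z_t\succeq1$, hence $z_t^j\succeq z_t$ for all $j\ge1$. So $z_{t+1}\succeq1+wz_t$, and the claim follows by induction.

**Claim 2.** *Let $M_t$ be the set of finite sums of products of at least $t$ factors from $b_1,\ldots,b_n$, with repetitions allowed. Then $z_{t+1}=z_t+d_t$ for some $d_t\in M_t$.*

We allow the empty sum $0$ and the empty product $1$, so every $z_t$ lies in $M_0$. Take $d_0=1$. For the inductive step, expand $z_{t+2}=\Phi(z_t+d_t)$ by distributivity. The terms without $d_t$ add up to $\Phi(z_t)=z_{t+1}$. Every other term has the form $b_j\,d_t^{\,r}z_t^{\,j-r}$ with $1\le r\le j$, and so lies in $M_{t+1}$.

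**Claim 3.** *The element $aw^{(p)}$ absorbs $aw^k$ for every $k>p$.*

Consider the maps $U(x):=a+ux$ and $W(x):=a+wx$. They agree at $0$. They also commute, because $a+au=F(a)=a+aw$ gives
$$U(W(x))=a+au+uwx=a+aw+uwx=W(U(x)).$$
Hence $W(U^k(0))=U^k(W(0))=U^{k+1}(0)$, and by induction $W^k(0)=U^k(0)$ for all $k$. In other words, $aw^{(k)}=au^{(k)}$ for all $k$. As $u$ is $p$-stable, this sequence is constant for $k\ge p$. For $k>p$ we conclude that
$$aw^{(p)}+aw^k=aw^{(k-1)}+aw^k=aw^{(k)}=aw^{(p)}.$$

To finish, let $m$ be a product of $k>p$ factors from $b_1,\ldots,b_n$. It is a term in the expansion of $w^k$, so $am\preceq aw^k$. By Claim 1, $az_{p+1}\succeq aw^{(p)}$. Claim 3 and Proposition 3.1 now show that $az_{p+1}$ absorbs $am$. By Claim 2, $d_{p+1}$ is a sum of such products $m$. Therefore
$$F^{p+2}(0)=az_{p+1}+ad_{p+1}=az_{p+1}=F^{p+1}(0).\qquad∎$$

**Example 3.4.** Let $F(x)=a+c_2x^2+c_3x^3+c_4x^4$ over a $1$-stable semiring. The second iterate is $a(1+w)$, where $w=c_2a+c_3a^2+c_4a^3$. The third iterate contains new monomials, such as $c_2c_3a^4$, and Example 5.15 of [1] infers from this that three steps are needed. However, $c_2c_3a^4\preceq aw^2$, so this monomial is absorbed by $a(1+w)$. The lemma shows that two steps suffice.

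The bound $p+1$ in the lemma is optimal. The semiring $\{0,1,\ldots,p+1\}$, with sums and products truncated at $p+1$, is $p$-stable, and there $F(x)=1+x$ takes $p+1$ steps.

### 3.3 Convergence in Stable POPS

Let $P$ be a POPS with core $S=h(P)$, and let $f:P^N\to P^N$ be a polynomial map. Applying $h$ to its coefficients gives a polynomial map $\bar f$ over $S$.

**Proposition 3.5.** *If $\bar f$ converges within $q$ steps, then $f$ converges within $\max(q,N)$ steps.*

*Proof.* Let $J_t:=f^t(\bot)$. Since $h$ is a homomorphism and $\bot$ is the zero of $S$, the vector $h(J_t)$ is the $t$-th iterate of $\bar f$. Draw an edge $i\to j$ whenever $x_j$ occurs in $f_i$. Call $i$ *recursive* if a cycle, possibly a loop, is reachable from $i$.

Every recursive index has an edge to a recursive index. By (1) and induction on $t$, all recursive coordinates of $J_t$ therefore lie in $S$. They equal the corresponding coordinates of $h(J_t)$, so they are constant from step $q$ on.

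If $i$ is not recursive, then a longest path from $i$ has some number $\ell\le N$ of vertices. By induction on $\ell$, coordinate $i$ is constant from step $\ell$ on. ∎

*Proof of Theorem 1.1.* Apply Theorem 3.3 and Proposition 3.5 to the grounded program. If $S$ is stable, the program converges. If $S$ is $p$-stable, it converges within $\max(B_N,N)=B_N$ steps, and for a fixed program this is bounded in terms of $|\mathsf{ADom}(I)|$. If $p=0$, then $B_N=N$, and each step takes polynomially many operations.

It remains to prove the two converses. We may assume $1\ne\bot$, since otherwise $P=\{\bot\}$. Consider the program
$$T(X)\ \text{:-}\ A(X)+C(X)\cdot T(X).$$
For $u\in S$, take the input with active domain $\{e\}$, $A(e)=1$ and $C(e)=u$. The grounded map is $f(x)=1+ux$. By (1), $f^{t+1}(\bot)=u^{(t)}$, where the right-hand side is computed in $S$. So if the program converges within $t$ steps on this input, then $u$ is $t$-stable.

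Hence convergence on all inputs makes $S$ stable. All these inputs have $|\mathsf{ADom}(I)|=1$, so a bound depending only on that number gives one $t$ for every $u\in S$. ∎

## 4 Related Work

**The original proof.** Theorem 1.1, apart from the replacement of $p+2$ by $p+1$, is due to Abo Khamis et al. [1]. Several of our steps are short versions of theirs.

- Solving a system by nested fixpoints goes back to Bekić [2]. The step count in Theorem 3.3, including the device of bounding each coordinate separately, follows [1, Lemma 3.3 and Theorem 3.4], where uniform stability indices are assumed.
- The core, the test program $x=1+ux$, and the split into recursive and non-recursive variables also come from [1].
- The natural order on stable semirings appears in [6] and [1, Proposition 5.2].

Our contribution is Lemma 3.2, with a hypothesis on two values only, and its use to carry out the elimination without uniform indices. Together they replace the parse-tree expansion, the application of Parikh's theorem, the tree counting, and the separate argument for $p=0$. These are Lemma 5.6, Theorem 5.10, Propositions 5.13 and 5.14, and Theorem 5.12(2) of [1].

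**One-variable equations.** Gondran [5] and Gondran and Minoux [6] treated special univariate polynomials over stable semirings. For $a+cx^2$, the role of the element $ca$ is explained in [1, Example 5.5]. In commutative Kleene algebra, where addition is idempotent, a polynomial equation in one variable is solved by linearizing it at $F(0)$; see Pilling [12] and Hopkins and Kozen [8]. Our element $w$ is the analogue of their linear coefficient. Esparza et al. [3] develop linearization into Newton's method for $\omega$-continuous semirings.

**Faster convergence.** For $p$-stable semirings, Im et al. proved polynomial bounds, first for linear programs [9] and then for general ones, by strengthening Parikh's theorem [10]. Frisk et al. [4] obtained the asymptotically optimal bounds $(2p+1)N$ for linear programs and $(2p+2)N$ in general. For $p\ge1$ and large $N$, these are far smaller than $B_N$.

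The proof in [4] repeatedly replaces a walk or derivation tree by a family that absorbs it, and must show that this process ends with shallow trees only. Its Squeeze Lemma is the implication proved in Proposition 3.1. Its Parallel Absorption Lemma contains the idea used at the end of Lemma 3.2, namely that stability of a sum absorbs all long products of its summands. The convergence theorems in [4, 9, 10] assume a common index $p$. They therefore do not cover item 1 of Theorem 1.1, since some stable semirings have no such index [1, Proposition 5.4].

## 5 Conclusions

Over a stable semiring, the first two iterates of a univariate polynomial bound its convergence time. With variable elimination, this fact gives the full characterization of convergence for $\mathsf{datalog}^\circ$ over commutative POPS with strict multiplication, in both the uniform and the non-uniform case.

The elimination pays a factor of $p+1$ for each variable, because the analysis restarts the inner iteration from zero in every round. We do not know whether an equally short algebraic argument can reuse that work and reach the linear bound of [4].
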